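\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\ngt}{neg}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ra}{\mathsf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{|\!|\!|}

\title{A sharp relative Temple--Kato inequality for eigenvalue clusters}
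\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the relative errors of $m$ Ritz values of a positive definite
operator, computed from a subspace of its form domain. The approximated
eigenvalues may be distinct, widely spread, and located in gaps of the
essential spectrum. Let $\gamma<1$ be a lower bound for the relative gap
between the Ritz values and the remaining spectrum, and let $\tau_i$ be the
singular values of the scaled residual. If all $\tau_i<\gamma$, then the
relative errors are bounded in every unitarily invariant norm by the numbers
$\tau_i^2/(\gamma-\tau_i^2)$. Neither the bound nor the condition can be
improved. Grubi\v{s}i\'c obtained estimates of this type for a single multiple
eigenvalue. For consecutive Rayleigh--Ritz approximations which are separated
from the neighboring eigenvalues we also prove two-sided estimates, with
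constants that do not depend on the size or the spread of the cluster.
\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with scaling robust residual estimates for groups of
eigenvalues of a positive definite operator $\mH$. The test subspace has
dimension $m$ and is only required to lie in the form domain. It yields the
Rayleigh quotient $\Xi$, the Ritz values $\mu_1\le\dots\le\mu_m$ and the
approximation defects $\eta_1\le\dots\le\eta_m<1$, which measure the residual
in the $\mH^{-1}$-norm. The definitions are recalled in
Section~\ref{sec:form}.

Our starting point is the main theorem of Grubi\v{s}i\'c
\cite[Theorem 3.3]{Gru05}. Let $\lambda$ be an eigenvalue of multiplicity
exactly $m$ below the essential spectrum, and let $\alpha<\lambda<\beta$ be
its neighbors in the spectrum. If
\begin{equation}\label{eq:oldhyp}
\frac{\eta_m}{1-\eta_m}<\min\Big\{\frac{\beta-\mu_m}{\beta+\mu_m},
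\frac{\mu_1-\alpha}{\mu_1+\alpha}\Big\},
\end{equation}
then in every unitarily invariant norm
\begin{equation}\label{eq:old}
\tb\I-\lambda\Xi^{-1}\tb\le\frac{\eta_m}{\mathfrak g}\,
\tb\diag(\eta_1,\dots,\eta_m)\tb .
\end{equation}
Here $\mathfrak g$ is the relative distance from $\lambda$ to the spectrum of
the compression of $\mH$ to the complement of the test subspace. For the
lowest eigenvalue, \cite[Theorem 3.4]{Gru05} encloses the left side between
$\tb\diag(\eta_i^2)\tb$ and $\tb\diag(\eta_i^2)\tb/\mathfrak g$. Both proofs
use that an $m\times m$ Schur complement vanishes at $\lambda$. This is no
longer true when the eigenvalue splits.

We remove the assumption on the multiplicity and determine the optimal bound.
Put $\tau_i=\eta_i/\sqrt{1-\eta_i^2}$. Let $\lambda_1\le\dots\le\lambda_m$ be
any $m$ eigenvalues of $\mH$, and let $0<\gamma<1$ be such that
$|t-\mu_i|\ge\gamma t$ for all $i$ and all $t$ in the rest of the spectrum. We
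prove in Corollary~\ref{cor:main} that $\tau_m<\gamma$ implies
\begin{equation}\label{eq:new}
\tb\diag\Big(\frac{|\lambda_i-\mu_i|}{\min\{\lambda_i,\mu_i\}}\Big)\tb
\le\tb\diag\Big(\frac{\tau_i^2}{\gamma-\tau_i^2}\Big)\tb
\end{equation}
for every unitarily invariant norm. The rest of the spectrum may interlace
with the $\lambda_i$, and the ratio $\mu_m/\mu_1$ plays no role. For every
admissible choice of $\gamma$ and $\tau_1,\dots,\tau_m$ there is an example
with equality in all norms, and for $\tau_m=\gamma$ no bound exists.
Inequality \eqref{eq:new} follows from our main result,
Theorem~\ref{thm:main}, which weighs the gaps below and above a cluster
separately.

Lower estimates are the subject of Theorem~\ref{thm:lower}. They hold for
consecutive Rayleigh--Ritz approximations at any position below the essential
spectrum, provided that the preceding Ritz value lies below the cluster. For
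the $m$ lowest eigenvalues, distinct or not, the theorem gives
\begin{equation}\label{eq:newlow}
\sum_{i=1}^m\eta_i^2\le\sum_{i=1}^m\frac{\mu_i-\lambda_i}{\mu_i}
\end{equation}
for every test subspace. The corresponding estimate
\cite[Proposition 3.7]{Gru05} carries the factor $\mu_1/(2\mu_m)$.
Section~\ref{sec:stiff} tests the lower estimates on a stiff Schr\"odinger
operator, and Section~\ref{sec:fem} explains how to evaluate the bounds in a
finite element computation.

\subsection{Comparison with earlier estimates}
The results closest to ours fall into three groups.

\begin{enumerate}
\item \emph{Relative estimates.} The matrix prototypes of \eqref{eq:old} are
due to Drma\v{c} and Hari \cite{DH}. Estimates of first order in $\eta_m$ are
given in \cite{Gru06} and, for gaps of the essential spectrum, in
\cite{See}. Two-sided estimates for sums of eigenvalue errors were developed
by Grubi\v{s}i\'c and Ovall \cite{GO} and by Bank, Grubi\v{s}i\'c and Ovall
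\cite{BGO}. Canc\`es, Dusson, Maday, Stamm and Vohral\'{\i}k \cite{CDMSV} give
guaranteed bounds for the error in the sum of the eigenvalues of a cluster.

\item \emph{Absolute quadratic estimates.} Bounds in terms of the gap between
the two diagonal blocks were proved by Mathias \cite{Mat} and by Li and Li
\cite{LL}. Zhang and Li \cite{ZL} recently extended the latter to all
unitarily invariant norms, and \cite{HN} treats residuals of unequal size. The
bounds of Sun \cite{Sun}, Zhu and Knyazev \cite{ZK}, and Massey, Stojanoff and
Z\'arate \cite{MSZ} pass through the angles to the invariant subspace and use
the gap to the unwanted eigenvalues. See also \cite{Ovt06}. Such results can
be applied to $\mH^{-1}$ in the energy scalar product, but converting them to
relative errors and relative residuals costs powers of $\mu_m/\mu_1$.

\item \emph{Lehmann's enclosures.} These are optimal for each eigenvalue
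separately \cite{Leh,Bea}, and Ovtchinnikov \cite{Ovt11} has used them for
error estimation. They lead to one estimate for the eigenvalues below their
Ritz values (compare Proposition~\ref{prop:one}) and to another for those
above. Adding the two counts every defect twice.
\end{enumerate}

The main point of our proof is that the errors of both signs together use up
only one copy of the defects, see Lemma~\ref{lem:split}. We have not found
this lemma or Theorem~\ref{thm:main} in the literature. The other tools are
known. The Schur complement technique comes from \cite{DH,Gru05,Mat}.
Multiplicative majorization in the energy scalar product was used for a priori
estimates by Knyazev and Argentati \cite{KA}. The truncation of eigenvalues in
the proofs of Lemma~\ref{lem:split} and Theorem~\ref{thm:lower} is modeled on
the proof of Lidskii's theorem by Li and Mathias \cite{LM}.

\subsection{Relationship to Kato's inequality}\label{sec:kato}
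Let $0<\alpha<\mu_1\le\mu_m<\beta<\infty$. Throughout we use the relative gaps
\begin{equation}\label{eq:gaps}
\gamma_-=\frac{\mu_1-\alpha}{\alpha},\qquad
\gamma_+=\frac{\beta-\mu_m}{\beta}.
\end{equation}
Take $m=1$ and apply the classical result of Temple and Kato \cite{Tem,Kat49}
to $\mH^{-1}$ in the energy scalar product. It says that if $(\alpha,\beta)$
contains at most one simple eigenvalue and no other spectrum, and if
$\tau_1^2<\gamma_-\gamma_+$, then this eigenvalue $\lambda_1$ exists and
$$
-\frac{\tau_1^2}{\gamma_-}\le\frac{\mu_1}{\lambda_1}-1
\le\frac{\tau_1^2}{\gamma_+}.
$$
In other words $\eps_1\le\tau_1^2$, where
\begin{equation}\label{eq:eps}
\eps_i=\begin{cases}
\gamma_+\,(\mu_i-\lambda_i)/\lambda_i,&\lambda_i\le\mu_i,\\
\gamma_-\,(\lambda_i-\mu_i)/\lambda_i,&\lambda_i>\mu_i.
\end{cases}
\end{equation}

One might expect that $\tb\diag(\eps_i)\tb\le\tb\diag(\tau_i^2)\tb$ holds for
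$m>1$. A small example shows that it does not. Let
$$
\mH=\diag(\tfrac12,2,4),\quad
u_1=\big(\sqrt{6/7},\,0,\,\sqrt{1/7}\big),\quad u_2=(0,1,0),\quad
(\alpha,\beta)=(\tfrac12,10).
$$
The Ritz values are $1,2$ and the eigenvalues in $(\alpha,\beta)$ are $2,4$.
Further $\gamma_-=1$, $\gamma_+=4/5$, $\tau_1=0$ and
$\tau_2^2=3/4<\gamma_-\gamma_+$. But $\eps_1+\eps_2=1>3/4$.
Theorem~\ref{thm:main} shows that the inequality becomes true, under Kato's
condition $\tau_m^2<\gamma_-\gamma_+$, once the function
$x\mapsto x/(1-x/\gamma_-)$ is applied to the entries on both sides.

Kato's condition is weaker than \eqref{eq:oldhyp}, because
$\tau_m\le\eta_m/(1-\eta_m)$ and the right side of \eqref{eq:oldhyp} is at
most $\min\{\gamma_-,\gamma_+\}$. The conclusions use different information.
The gap $\mathfrak g$ refers to the complementary block, whereas $\gamma_\pm$
refer to $\mH$ itself. We therefore do not claim that \eqref{eq:new} is
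smaller than \eqref{eq:old} in every example in which $\mathfrak g$ is known
exactly.

\section{The form approach to Rayleigh--Ritz estimates}\label{sec:form}

Let $h$ be a densely defined closed symmetric form with a positive lower bound
in a real or complex Hilbert space $\cH$. Its domain is $\cQ(h)$, and $\mH$ is
the operator which it defines \cite[Chapter VI]{Kat76}. We use the following
notation.
\begin{itemize}
\item $\Sigma(\mH)$ is the spectrum and $E(\cdot)$ the spectral measure of
$\mH$.
\item $\ra(A)$ is the range of $A$, and $s_1(A)\ge s_2(A)\ge\cdots$ are its
singular values. A scalar stands for the corresponding multiple of $\I$.
\item $n_+(A)$ is the number of positive eigenvalues of a Hermitian matrix. It
is monotone and subadditive in $A$.
\item $\pos(x)=\max\{x,0\}$ and $\ngt(x)=\max\{-x,0\}$. These functions are
also applied to Hermitian matrices.
\item $\{x_i\}\prec_w\{y_i\}$ means that for every $k$ the sum of the $k$
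largest $x_i$ does not exceed the sum of the $k$ largest $y_i$.
\end{itemize}
For nonnegative vectors, $\{x_i\}\prec_w\{y_i\}$ is equivalent to
\begin{equation}\label{eq:level}
\sum_i\pos(x_i-s)\le\sum_i\pos(y_i-s)\qquad\text{for all }s\ge0.
\end{equation}
It is also equivalent to $\tb\diag(x_i)\tb\le\tb\diag(y_i)\tb$ for all
unitarily invariant norms, and it is preserved by nondecreasing convex
functions \cite{Bha,MOA}.

We need the theorem of Gel'fand and Naimark \cite[Theorem III.4.5]{Bha}. For
square matrices $G,C$ and indices $i_1<\dots<i_k$ it is the case $r=0$ of
\begin{equation}\label{eq:GN}
\prod_{j=1}^k s_{r+i_j}(GC)\le\prod_{j=1}^k s_{r+j}(G)\,s_{i_j}(C).
\end{equation}
The case $r>0$, a multiplicative form of an inequality of Thompson and Freede
\cite{TF}, follows from it. Indeed, let $G'$ arise from $G$ by replacing the
$r$ largest singular values by zero. Then $s_j(G')=s_{r+j}(G)$ and
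$s_{r+i}(GC)\le s_i(G'C)$.

\subsection{Approximation defects and the energy space}
Let $\cX\subset\cQ(h)$ be a test subspace of dimension $m$. Its Ritz vectors
$u_1,\dots,u_m$ are orthonormal in $\cH$ and satisfy
$h(u_i,u_j)=\mu_i\delta_{ij}$. Set
$$
\Xi=\diag(\mu_1,\dots,\mu_m),\qquad \Psi_{ij}=(u_i,\mH^{-1}u_j).
$$
As in \cite{Gru05}, the squared approximation defects
$\eta_1^2\le\dots\le\eta_m^2$ are the eigenvalues of the pencil
$(\Psi-\Xi^{-1},\Psi)$. Hence the numbers $\tau_i^2=\eta_i^2/(1-\eta_i^2)$ are
the eigenvalues of
$$
\Gamma=\Xi^{1/2}\Psi\Xi^{1/2}-\I .
$$

The energy space is $\cQ(h)$ with the scalar product $h$. The restriction $T$
of $\mH^{-1}$ to this space satisfies $h(Tu,v)=(u,v)$. It is bounded,
positive, and unitarily equivalent to $\mH^{-1}$ by means of $\mH^{1/2}$. The
vectors $e_i=u_i/\sqrt{\mu_i}$ are $h$-orthonormal, and we use them to
identify operators on $\cX$ with matrices. Define
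\begin{equation}\label{eq:L}
Le_i=l_i:=\mu_iTe_i-e_i .
\end{equation}
A direct computation gives $h(l_i,e_j)=0$ and $h(l_i,l_j)=\Gamma_{ij}$. Thus
$L$ maps $\cX$ to its $h$-orthogonal complement, and
$$
T|_{\cX}=\begin{bmatrix}\I\\L\end{bmatrix}\Xi^{-1},\qquad L^*L=\Gamma .
$$
The $\tau_i$ are the singular values of the scaled residual $L$, and
$$
\sum_{i=1}^m\tau_i^2=\sum_{i=1}^m
\frac{\|\mH u_i-\mu_iu_i\|_{\mH^{-1}}^2}{\mu_i}.
$$
Note that $l_i$ depends only on the pair $(\mu_i,u_i)$. If we pass to the span
of some of the Ritz vectors, then $\Gamma$ is replaced by a principal
submatrix.

The first lemma is Kato's existence argument, written in the energy space.

\begin{lemma}\label{lem:exist}
Let $0<\alpha<\mu_1\le\mu_m<\beta<\infty$ and $\tau_m^2<\gamma_-\gamma_+$.
Then $E((\alpha,\beta))$ has rank at least $m$.
\end{lemma}

\begin{proof}
The compression of $(T-\alpha^{-1})(T-\beta^{-1})$ to $\cX$ is
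$$
\Xi^{-1}\big[\Gamma-(\Xi/\alpha-\I)(\I-\Xi/\beta)\big]\Xi^{-1}.
$$
It is negative definite, since
$(\mu_i/\alpha-1)(1-\mu_i/\beta)\ge\gamma_-\gamma_+$. On the null space of
$E((\alpha,\beta))$ the operator $(T-\alpha^{-1})(T-\beta^{-1})$ is
nonnegative. So $E((\alpha,\beta))$ is injective on $\cX$.
\end{proof}

\subsection{Reduction to matrices}\label{sec:red}
The upper estimates will be derived in the following situation.

\begin{assumption}\label{ass}
We have $0<\alpha<\mu_1\le\mu_m<\beta<\infty$, and $E((\alpha,\beta))$ has
rank $m$. The eigenvalues of $\mH$ in $(\alpha,\beta)$ are
$\lambda_1\le\dots\le\lambda_m$.
\end{assumption}

Put $\cY=\cX+T\cX$ and consider the finite dimensional space
$$
\cF=E((0,\alpha])\cY\oplus\ra\big(E((\alpha,\beta))\big)
\oplus E([\beta,\infty))\cY .
$$
Denote the dimensions of the three summands by $p$, $m$ and $q$. The
compression of $T$ to $\cF$ in the energy space is positive definite and block
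diagonal. It is at least $1/\alpha$ on the first summand, equal to $T$ on the
second, and at most $1/\beta$ on the third. It agrees with $T$ on $\cX$,
because $\cY\subset\cF$.

We may therefore replace $T$ by this compression without changing $\Xi$, $L$
or the $\lambda_i$. After this replacement $T^{-1}$ has $p$ eigenvalues in
$(0,\alpha]$, the eigenvalues $\lambda_1,\dots,\lambda_m$, and $q$ eigenvalues
in $[\beta,\infty)$. The space $\cW=\cF\ominus\cX$ has dimension $p+q$. With
respect to $\cX\oplus\cW$,
\begin{equation}\label{eq:fact}
T=F\begin{bmatrix}\Xi^{-1}&0\\0&\I\end{bmatrix}F^*,\qquad
F=\begin{bmatrix}\I&0\\L&V^{1/2}\end{bmatrix},
\end{equation}
where $V$ is the Schur complement of the block $\Xi^{-1}$ in $T$. It is
positive definite. We write $M=LL^*$. The nonzero eigenvalues of $M$ are the
nonzero $\tau_i^2$.

\section{Temple--Kato inequality in the presence of eigenvalue clusters}

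The proof of the main theorem has two steps. We first show that, in the sense
of majorization, the errors of each sign can only grow when all Ritz values
are moved to one end of the cluster. This gives two problems with a scalar
Rayleigh quotient. We then estimate these two problems simultaneously.

\subsection{Operator matrices and eigenvalue counting}\label{sec:count}
In this subsection Assumption~\ref{ass} holds and the reduction of
Section~\ref{sec:red} has been made.

For a positive definite $D$ on $\cX$ let $T_D$ be given by \eqref{eq:fact}
with $D$ in place of $\Xi$. If $z>0$ is not an eigenvalue of $D$, then the
Schur complement of the block $D^{-1}-z^{-1}$ in $T_D-z^{-1}$ is
$$
S_D(z)=V-z^{-1}+L(D-z)^{-1}L^* .
$$
By Sylvester's law of inertia, the numbers of eigenvalues of $T_D^{-1}$ which
are smaller and larger than $z$ are, respectively,
\begin{equation}\label{eq:inertia}
n_+(z-D)+n_+(S_D(z))\qquad\text{and}\qquad n_+(D-z)+n_+(-S_D(z)).
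\end{equation}
For $D=\Xi$ this gives $n_+(S_\Xi(\beta))=p$ and $n_+(-S_\Xi(\alpha))=q$.
Define
$$
Q_+=V-\frac1\beta-\frac{M}{\beta-\mu_m},\qquad
Q_-=\frac1\alpha-V-\frac{M}{\mu_1-\alpha}.
$$
Since $Q_+\le S_\Xi(\beta)$ and $Q_-\le-S_\Xi(\alpha)$, we have
\begin{equation}\label{eq:Q}
n_+(Q_+)\le p,\qquad n_+(Q_-)\le q .
\end{equation}

Now take $D=\mu_m\I$ and $D=\mu_1\I$. For $j=1,\dots,m$ let $\nu_j^+$ and
$\nu_j^-$ be the $(p+j)$-th smallest eigenvalues of $T_{\mu_m}^{-1}$ and of
$T_{\mu_1}^{-1}$. In analogy with \eqref{eq:eps} set
$$
a_j=\gamma_+\pos\Big(\frac{\mu_m}{\nu_j^+}-1\Big),\qquad
b_j=\gamma_-\pos\Big(1-\frac{\mu_1}{\nu_j^-}\Big).
$$
Note that $b_j<\gamma_-$.

\begin{lemma}\label{lem:flat}
We have
\begin{align*}
\{\pos\log(\mu_i/\lambda_i)\}&\prec_w\{\log(1+a_j/\gamma_+)\},\\
\{\pos\log(\lambda_i/\mu_i)\}&\prec_w\{-\log(1-b_j/\gamma_-)\}.
\end{align*}
\end{lemma}

\begin{proof}
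Let $G=F\diag(\mu_m^{-1/2}\I,\I)$ and $C=\diag((\mu_m\Xi^{-1})^{1/2},\I)$.
Then $GG^*=T_{\mu_m}$ and $(GC)(GC)^*=T$. Since $\mu_m\Xi^{-1}\ge\I$, we have
for $1\le i,j\le m$
$$
s_{p+i}(GC)^2=1/\lambda_i,\qquad s_{p+j}(G)^2=1/\nu_j^+,\qquad
s_i(C)^2=\mu_m/\mu_i .
$$
So \eqref{eq:GN} with $r=p$ gives
$$
\prod_{j=1}^k\frac{\mu_{i_j}}{\lambda_{i_j}}\le
\prod_{j=1}^k\frac{\mu_m}{\nu_j^+}\le\prod_{j=1}^k(1+a_j/\gamma_+).
$$
Choosing the $i_j$ among the indices with $\lambda_i<\mu_i$ proves the first
relation.

For the second let $G=(F^*)^{-1}\diag(\mu_1^{1/2}\I,\I)$ and
$C=\diag((\Xi/\mu_1)^{1/2},\I)$. Now $GG^*=T_{\mu_1}^{-1}$ and
$(GC)(GC)^*=T^{-1}$, so that
$$
s_{q+i}(GC)^2=\lambda_{m+1-i},\quad s_{q+j}(G)^2=\nu^-_{m+1-j},\quad
s_i(C)^2=\mu_{m+1-i}/\mu_1 .
$$
Apply \eqref{eq:GN} with $r=q$ and use
$\nu_j^-/\mu_1\le(1-b_j/\gamma_-)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:count}
Put
$$
\rho_+(x)=\frac1{\mu_m}\Big(\frac{\gamma_+}{x}+\frac1{\gamma_+}\Big),\qquad
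\rho_-(x)=\frac1{\mu_1}\Big(\frac{\gamma_-}{x}+\frac1{\gamma_-}\Big).
$$
Then
\begin{align}
\#\{j:a_j>x\}&\le\pos\big(n_+(Q_++\rho_+(x)(M-x))-p\big),
&&x>0,\label{eq:ca}\\
\#\{j:b_j>x\}&\le\pos\big(n_+(Q_-+\rho_-(x)(M-x))-q\big),
&&0<x<\gamma_-.\label{eq:cb}
\end{align}
In particular, the $k$-th largest $a_j$ and the $k$-th largest $b_j$ are both
at most the $k$-th largest $\tau_i^2$.
\end{lemma}

\begin{proof}
Let $z=\mu_m/(1+x/\gamma_+)<\mu_m$. Then $a_j>x$ means $\nu_j^+<z$. One checks
that
$$
\frac1{\mu_m-z}+\frac1{\beta-\mu_m}=\rho_+(x),\qquad
\frac1z-\frac1\beta=x\rho_+(x).
$$
Hence $S_{\mu_m}(z)=Q_++\rho_+(x)(M-x)$, and \eqref{eq:ca} follows from the
first count in \eqref{eq:inertia}.

Next let $z=\mu_1/(1-x/\gamma_-)>\mu_1$. Then $b_j>x$ means $\nu_j^->z$, and
$$
\frac1{z-\mu_1}+\frac1{\mu_1-\alpha}=\rho_-(x),\qquad
\frac1\alpha-\frac1z=x\rho_-(x).
$$
Hence $-S_{\mu_1}(z)=Q_-+\rho_-(x)(M-x)$, and \eqref{eq:cb} follows from the
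second count.

By \eqref{eq:Q} and subadditivity, both right sides are at most
$n_+(M-x)=\#\{i:\tau_i^2>x\}$. Since no $b_j$ reaches $\gamma_-$, this proves
the last claim.
\end{proof}

The two lemmas already give a one-sided estimate, which needs no smallness of
the defects.

\begin{proposition}\label{prop:one}
Under Assumption~\ref{ass},
$$
\{\pos\log(\mu_i/\lambda_i)\}\prec_w\{\log(1+\tau_i^2/\gamma_+)\}.
$$
\end{proposition}

\subsection{Splitting the defects between the two gaps}
The next lemma is a statement about matrices only. The subspaces in it depend
on the level $s$, and they need not be orthogonal to each other.

\begin{lemma}\label{lem:split}
Let $A_+,A_-,Z$ be Hermitian matrices of order $p+q$ such that
$n_+(A_+)\le p$, $n_+(A_-)\le q$, and $A_++A_-+Z$ is a multiple of $\I$. For
every real $s$ there are subspaces $\cW_+,\cW_-$ of dimensions $q,p$ and
positive semidefinite operators $N_\pm$ on $\cW_\pm$ with the following
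properties.
\begin{enumerate}
\item $\tr N_++\tr N_-\le\tr\pos(Z-s)$.
\item For all $\vartheta\in[0,1]$ the compression of $\vartheta A_\pm+Z-s$ to
$\cW_\pm$ is at most $N_\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
$$
Y=\pos(Z-s),\qquad B_+=A_+-\ngt(Z-s),\qquad B_-=A_- .
$$
Then $n_+(B_+)\le p$, $n_+(B_-)\le q$, and $B_++B_-+Y=c\,\I$ for some real
$c$. For $\vartheta\in[0,1]$,
\begin{equation}\label{eq:AB}
\vartheta A_\pm+Z-s\le\vartheta B_\pm+Y .
\end{equation}
Let $\omega^\pm_1\le\dots\le\omega^\pm_{p+q}$ be the eigenvalues of $B_\pm$.
Choose $\cW_+$ as the span of eigenvectors of $B_-$ for its $q$ largest
eigenvalues, and $\cW_-$ as the span of eigenvectors of $B_+$ for its $p$
largest eigenvalues. Writing $[\,\cdot\,]_\pm$ for the compression to
$\cW_\pm$, define
$$
N_\pm=[Y]_\pm+\pos\big([B_\pm]_\pm\big).
$$
These operators are positive semidefinite, and (2) follows from
\eqref{eq:AB}.

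Since $Y=c-B_+-B_-$, we also have
$$
N_+=c-[B_-]_++\ngt\big([B_+]_+\big).
$$
By Cauchy's interlacing theorem the $j$-th smallest eigenvalue of $[B_+]_+$ is
at least $\omega_j^+$. Moreover $\omega_j^+\le0$ for $j\le q$, because
$n_+(B_+)\le p$. Therefore
$$
\tr N_+\le cq-\sum_{j>p}\omega_j^--\sum_{j\le q}\omega_j^+ .
$$
In the same way
$$
\tr N_-\le cp-\sum_{j>q}\omega_j^+-\sum_{j\le p}\omega_j^- .
$$
Each eigenvalue of $B_+$ and of $B_-$ occurs exactly once on the two right
sides. Their sum is thus $c(p+q)-\tr B_+-\tr B_-=\tr Y$, which is (1).
\end{proof}

We can now prove the main result. We admit $\alpha=0$ in its statement, with
the convention $\gamma_-=\infty$.

\begin{theorem}\label{thm:main}
Let $\cX\subset\cQ(h)$ be a test subspace of dimension $m$ and let
$0\le\alpha<\mu_1\le\mu_m<\beta<\infty$. Assume that $E((\alpha,\beta))$ has
rank at most $m$ and that
$$
\tau_m^2<\gamma_-\gamma_+ .
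$$
Then $(\alpha,\beta)$ contains exactly $m$ eigenvalues
$\lambda_1\le\dots\le\lambda_m$ of $\mH$. The weighted errors $\eps_i$ from
\eqref{eq:eps} are at most $\tau_m^2$, and for every unitarily invariant norm
\begin{equation}\label{eq:main}
\tb\diag\Big(\frac{\eps_i}{1-\eps_i/\gamma_-}\Big)\tb\le
\tb\diag\Big(\frac{\tau_i^2}{1-\tau_i^2/\gamma_-}\Big)\tb .
\end{equation}
\end{theorem}

\begin{proof}
Let first $\alpha>0$. By Lemma~\ref{lem:exist}, Assumption~\ref{ass} holds,
and we use the notation of Section~\ref{sec:count}. Lemmas~\ref{lem:flat} and
\ref{lem:count} show that all $a_j$, $b_j$ and $\eps_i$ are at most
$\tau_m^2$. Note that $\tau_m^2<\gamma_-\gamma_+<\gamma_-$. Set
$$
\varphi(x)=\frac{x}{1-x/\gamma_-},\qquad Z=\varphi(M),\qquad
J=(\I-M/\gamma_-)^{-1/2}.
$$
The function $\varphi$ is increasing and convex on $[0,\gamma_-)$.

\emph{Step 1: a congruence.} We have $JMJ=Z$ and $J^2=\I+Z/\gamma_-$. Hence
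\begin{equation}\label{eq:J}
J(M-x)J=(1-x/\gamma_-)\big(Z-\varphi(x)\big),\qquad 0\le x<\gamma_- .
\end{equation}
The matrix $V$ cancels in the sum
$$
Q_++Q_-=\frac1\alpha-\frac1\beta
-\Big(\frac1{\beta\gamma_+}+\frac1{\alpha\gamma_-}\Big)M,
$$
and we obtain
$$
J(Q_++Q_-)J=\frac1\alpha-\frac1\beta-\sigma Z,\qquad
\sigma=\frac1\beta\Big(\frac1{\gamma_+}+\frac1{\gamma_-}\Big).
$$
Together with \eqref{eq:Q} this shows that $A_\pm=\sigma^{-1}JQ_\pm J$ and $Z$
satisfy the assumptions of Lemma~\ref{lem:split}.

By \eqref{eq:J}, the matrix $Q_\pm+\rho_\pm(x)(M-x)$ is congruent to a
positive multiple of
$$
\vartheta_\pm(x)A_\pm+Z-\varphi(x),\qquad
\vartheta_\pm(x)=\frac{\sigma}{\rho_\pm(x)(1-x/\gamma_-)} .
$$
Both functions $\vartheta_\pm$ are positive and increasing on $(0,\gamma_-)$.
At $x=\gamma_-\gamma_+$ we have $1-x/\gamma_-=\mu_m/\beta$,
$\rho_+(x)=\beta\sigma/\mu_m$ and $\rho_-(x)=\beta\sigma/\mu_1$. Thus
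$\vartheta_+=1$ and $\vartheta_-=\mu_1/\mu_m$ at this point, and
\begin{equation}\label{eq:theta}
0<\vartheta_\pm(x)\le1\qquad\text{for }0<x\le\gamma_-\gamma_+ .
\end{equation}

\emph{Step 2: the two scalar Rayleigh quotients.} Fix $s\ge0$ and take
$\cW_\pm$, $N_\pm$ from Lemma~\ref{lem:split}. We claim that
\begin{equation}\label{eq:claim}
\#\{j:\varphi(a_j)>t\}\le n_+\big(N_+-(t-s)\big)\qquad\text{for all }t>s.
\end{equation}
If $t>\varphi(\gamma_-\gamma_+)$, the left side is zero. Otherwise
$t=\varphi(x)$ with $0<x\le\gamma_-\gamma_+$. As $\cW_+$ has codimension $p$,
property (2) and \eqref{eq:theta} give
$$
n_+\big(\vartheta_+(x)A_++Z-t\big)\le p+n_+\big(N_+-(t-s)\big),
$$
and \eqref{eq:claim} follows from \eqref{eq:ca}.

Integrating \eqref{eq:claim} over $t\in(s,\infty)$ we get
$\sum_j\pos(\varphi(a_j)-s)\le\tr N_+$. The same argument with \eqref{eq:cb}
and $\cW_-$ gives $\sum_j\pos(\varphi(b_j)-s)\le\tr N_-$. By property (1),
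\begin{equation}\label{eq:both}
\sum_j\pos(\varphi(a_j)-s)+\sum_j\pos(\varphi(b_j)-s)\le
\sum_i\pos(\varphi(\tau_i^2)-s).
\end{equation}

\emph{Step 3: return to $\Xi$.} Consider
$$
f_+(y)=\varphi\big(\gamma_+(e^y-1)\big),\qquad
f_-(y)=\varphi\big(\gamma_-(1-e^{-y})\big)=\gamma_-(e^y-1).
$$
These functions vanish at $0$. They are increasing and convex on
$[0,\log(1+\tau_m^2/\gamma_+)]$ and on $[0,\infty)$, respectively. We have
$$
f_+\big(\log(1+a_j/\gamma_+)\big)=\varphi(a_j),\qquad
f_-\big(-\log(1-b_j/\gamma_-)\big)=\varphi(b_j),
$$
and
$$
\varphi(\eps_i)=f_+\big(\pos\log(\mu_i/\lambda_i)\big)
+f_-\big(\pos\log(\lambda_i/\mu_i)\big),
$$
where at most one of the two terms is nonzero. Apply the nondecreasing convex
functions $\pos(f_\pm-s)$ to the two relations of Lemma~\ref{lem:flat}, sum
over the entries, and add. This shows that $\sum_i\pos(\varphi(\eps_i)-s)$ is
at most the left side of \eqref{eq:both}. Since $s\ge0$ was arbitrary,
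\eqref{eq:level} yields \eqref{eq:main}.

If $\alpha=0$, apply what we have proved with a small
$\alpha'\in(0,\inf\Sigma(\mH))$ in place of $\alpha$. Then
$\lambda_i\le\mu_i$ by the min-max principle, so the $\eps_i$ do not depend on
$\alpha'$. Let $\alpha'\to0$.
\end{proof}

For $\lambda_i>\mu_i$ the $i$-th entry on the left side of \eqref{eq:main} is
$\gamma_-(\lambda_i-\mu_i)/\mu_i$. For $\lambda_i\le\mu_i$ it is at least
$\gamma_+(\mu_i-\lambda_i)/\lambda_i$. This leads to the estimate announced in
the Introduction.

\begin{corollary}\label{cor:main}
Let $\lambda_1\le\dots\le\lambda_m$ be eigenvalues of $\mH$ with orthonormal
eigenvectors, and let $\Sigma'$ be the spectrum of the part of $\mH$ in the
orthogonal complement of these vectors. Assume that $\tau_m<\gamma<1$ and
$$
|t-\mu_i|\ge\gamma t\qquad\text{for all }t\in\Sigma',\ i=1,\dots,m .
$$
Then \eqref{eq:new} holds for every unitarily invariant norm. In terms of the
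approximation defects its right side is
$$
\tb\diag\Big(\frac{\eta_i^2}{\gamma-(1+\gamma)\eta_i^2}\Big)\tb .
$$
\end{corollary}

\begin{proof}
The union of the intervals $(\mu_i/(1+\gamma),\mu_i/(1-\gamma))$ does not meet
$\Sigma'$. Let $(\alpha_k,\beta_k)$ be its components, and let $\cX_k$ be the
span of the $m_k$ Ritz vectors whose Ritz values lie in the $k$-th component.
For this test subspace $\gamma_-=\gamma_+=\gamma$. Its matrix $\Gamma_k$ is a
diagonal block of $\Gamma$, so $\|\Gamma_k\|<\gamma^2$.

By Lemma~\ref{lem:exist} the rank of $E((\alpha_k,\beta_k))$ is at least
$m_k$. The sum of these ranks is at most $m=\sum m_k$. Hence each rank equals
$m_k$, and $\lambda_i$ lies in the same component as $\mu_i$.

Put $f(x)=x/(\gamma-x)$ and apply Theorem~\ref{thm:main} to each $\cX_k$. The
numbers $|\lambda_i-\mu_i|/\min\{\lambda_i,\mu_i\}$ of the $k$-th group are
weakly majorized by the eigenvalues of $f(\Gamma_k)$. By \eqref{eq:level}
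these relations can be concatenated. Finally, the eigenvalues of the block
diagonal part $\bigoplus_k\Gamma_k$ are majorized by those of $\Gamma$, and
$f$ is increasing and convex.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $\gamma_->0$, $0<\gamma_+<1$ and
$0\le\tau_1^2\le\dots\le\tau_m^2<\gamma_-\gamma_+$ be given.
\begin{enumerate}
\item There is an example with these data for which \eqref{eq:main} is an
equality in every unitarily invariant norm. The number of nonzero errors of
each sign can be prescribed, subject to their total being the number of
nonzero $\tau_i$.
\item If $\gamma_-=\gamma_+=\gamma$, there is an example for which
\eqref{eq:new} is an equality in every unitarily invariant norm.
\item Theorem~\ref{thm:main} fails for $\tau_m^2=\gamma_-\gamma_+$, and
Corollary~\ref{cor:main} fails for $\tau_m=\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider $\diag(x,y)$ with $0<x\le1\le y$ and a unit test vector with Ritz
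value $1$. Since $1/t=(x+y-t)/(xy)$ for $t\in\{x,y\}$, this vector has
$$
\tau^2=(1/x-1)(1-1/y).
$$
Put $\alpha=1/(1+\gamma_-)$ and $\beta=1/(1-\gamma_+)$. For each $i$ choose
one of the pairs
$$
(x,y)=\Big(\frac1{1+\tau_i^2/\gamma_+},\ \beta\Big),\qquad
(x,y)=\Big(\alpha,\ \frac1{1-\tau_i^2/\gamma_-}\Big).
$$
In both cases $\tau=\tau_i$, exactly one of $x,y$ lies in $(\alpha,\beta)$,
and its weighted error is $\tau_i^2$. The direct sum of these $m$ problems
proves (1). If we always choose the second pair, then
$\lambda_i-1=\tau_i^2/(\gamma_--\tau_i^2)$, which proves (2).

For (3) let the last block be $\diag(\alpha,\beta)$. Then
$\tau_m^2=\gamma_-\gamma_+$, and $(\alpha,\beta)$ contains only $m-1$
eigenvalues. In the corollary we may now append an arbitrarily large
eigenvalue and call it $\lambda_m$.
\end{proof}

\begin{remark}
The relative estimate has an absolute limit. Let $\cX$ lie in the domain of
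$\mH$, let $K$ have the columns $\mH u_i-\mu_iu_i$, and suppose that
$\|K\|<\delta\le\operatorname{dist}(\{\mu_i\},\Sigma')$ with $\delta$ finite.
Corollary~\ref{cor:main} applies to $\mH+c$ for large $c$, with
$\gamma=\delta/(\mu_m+c+\delta)$. Since $c^2\Gamma\to K^*K$ as $c\to\infty$,
it gives $\{|\lambda_i-\mu_i|\}\prec_w\{s_i(K)^2/\delta\}$.
\end{remark}

\subsection{Lower estimates}
For an interior eigenvalue and an arbitrary test subspace there is no lower
estimate, since a Ritz value can equal an eigenvalue while the defect is
positive. The situation is different for the Ritz pairs of a Galerkin method.

Let $\lambda_j(\mH)$ be the min-max values of $\mH$. Let $\cV\subset\cQ(h)$
have finite dimension at least $d+m$, where $d\ge0$. Denote its Ritz values by
$\hat\mu_1\le\hat\mu_2\le\cdots$ and its Ritz vectors by $\hat u_j$. We take
$$
\cX=\operatorname{span}\{\hat u_{d+1},\dots,\hat u_{d+m}\},\qquad
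\mu_i=\hat\mu_{d+i},\qquad\lambda_i=\lambda_{d+i}(\mH),
$$
so that $\lambda_i\le\mu_i$. If $d=0$ put $\theta=1$. If $d>0$ assume that
$\hat\mu_d<\lambda_1$ and put
$$
\theta=\frac{g}{g+\tau_0^2},\qquad g=\frac{\lambda_1-\hat\mu_d}{\lambda_1},
$$
where $\tau_0$ is the norm of the scaled residual of
$\operatorname{span}\{\hat u_1,\dots,\hat u_d\}$.

In a cluster a single large defect can produce many small errors, as
Section~\ref{sec:stiff} will show. To obtain a lower estimate in every norm we
therefore regroup the errors. Define
$$
\xi(t)=\#\{i:\lambda_i\le t<\mu_i\},\qquad
\ell_k=\int_{\{\xi\ge k\}}\frac{dt}{t},\qquad k=1,\dots,m .
$$
Then $\ell_1\ge\dots\ge\ell_m$ and
$\sum\ell_k=\sum\log(\mu_i/\lambda_i)$. If $\lambda_m\le\mu_1$, then
$\ell_k=\log(\mu_{m+1-k}/\lambda_k)$.

\begin{theorem}\label{thm:lower}
In the setting just described,
\begin{equation}\label{eq:lowmaj}
\{\log(1+\theta\tau_i^2)\}\prec_w\{\ell_k\},\qquad
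\theta\sum_{i=1}^m\eta_i^2\le\sum_{i=1}^m\frac{\mu_i-\lambda_i}{\mu_i}.
\end{equation}
Assume in addition that $\mu_m<\beta\le\lambda_{d+m+1}(\mH)$ with $\beta$
finite. Then
\begin{equation}\label{eq:prod}
\prod_{i=1}^m(1+\theta\tau_i^2)\le\prod_{i=1}^m\frac{\mu_i}{\lambda_i}\le
\prod_{i=1}^m\Big(1+\frac{\tau_i^2}{\gamma_+}\Big),
\end{equation}
and for every unitarily invariant norm
\begin{equation}\label{eq:upgal}
\tb\diag\Big(\frac{\mu_i-\lambda_i}{\lambda_i}\Big)\tb\le
\frac1{\gamma_+}\tb\diag(\tau_i^2)\tb .
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu_1\le\dots\le\nu_m$ be the reciprocals of the eigenvalues of
$\Xi^{-1/2}(\I+\theta\Gamma)\Xi^{-1/2}$. Clearly $\nu_i\le\mu_i$. We first
show that
\begin{equation}\label{eq:nu}
\lambda_i\le\nu_i .
\end{equation}
For $d=0$ the matrix in question is the compression $\Psi$ of $\mH^{-1}$, and
\eqref{eq:nu} is the min-max principle.

Let $d>0$, and let $\Xi_0$, $L_0$ belong to the first $d$ Ritz vectors. For
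$0<g'<g$ put $\theta'=g'/(g'+\tau_0^2)$. The triangle and Cauchy--Schwarz
inequalities give, in the energy norm,
$$
\|Ly\|\le\|L_0x+Ly\|+\tau_0\|x\|\le
\theta'^{-1/2}\big(\|L_0x+Ly\|^2+g'\|x\|^2\big)^{1/2}.
$$
On the span of the first $d+m$ Ritz vectors, the form of $\mH^{-1}-z^{-1}$ is
congruent to
$$
\I+\begin{bmatrix}L_0&L\end{bmatrix}^*\begin{bmatrix}L_0&L\end{bmatrix}
-\frac1z\begin{bmatrix}\Xi_0&0\\0&\Xi\end{bmatrix}\ \ge\
\begin{bmatrix}1-g'-\Xi_0/z&0\\0&\I+\theta'\Gamma-\Xi/z\end{bmatrix}.
$$
Take $z=\lambda_i$. The first block on the right is then positive definite.
The left side has at most $d+i-1$ positive eigenvalues, because this number
bounds the rank of $E((0,\lambda_i))$. Hence
$n_+(\I+\theta'\Gamma-\Xi/\lambda_i)\le i-1$. Letting $g'\uparrow g$ we obtain
$n_+(\I+\theta\Gamma-\Xi/\lambda_i)\le i-1$, which is \eqref{eq:nu}.

Now let $\Gamma^{(k)}$ arise from $\Gamma$ by replacing all but the $k$
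largest eigenvalues by zero, and define $\nu_i^{(k)}$ with $\Gamma^{(k)}$ in
place of $\Gamma$. Then $\lambda_i\le\nu_i\le\nu_i^{(k)}\le\mu_i$. The function
$$
\xi_k(t)=\#\{i:\nu_i^{(k)}\le t<\mu_i\}
$$
is therefore at most $\xi(t)$. It is also at most $k$, since $\Gamma^{(k)}$
has rank at most $k$. Consequently
$$
\log\det(\I+\theta\Gamma^{(k)})=\sum_i\log\frac{\mu_i}{\nu_i^{(k)}}
=\int_0^\infty\xi_k(t)\frac{dt}t
\le\int_0^\infty\min\{k,\xi(t)\}\frac{dt}t=\sum_{j=1}^k\ell_j .
$$
This is the first relation in \eqref{eq:lowmaj}. For $k=m$ it is the left
inequality in \eqref{eq:prod}.

By \eqref{eq:GN} with $r=0$, $G=(\I+\theta\Gamma)^{1/2}$ and $C=\Xi^{-1/2}$,
we have $\{\log(\mu_i/\nu_i)\}\prec_w\{\log(1+\theta\tau_i^2)\}$. The two
vectors have the same sum. Since $1-e^{-y}$ is concave,
$$
\sum_i\Big(1-\frac{\lambda_i}{\mu_i}\Big)\ge
\sum_i\Big(1-\frac{\nu_i}{\mu_i}\Big)\ge
\sum_i\frac{\theta\tau_i^2}{1+\theta\tau_i^2}\ge\theta\sum_i\eta_i^2 .
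$$

For the upper estimates take $\alpha=\lambda_d(\mH)\le\hat\mu_d$ if $d>0$, and
any $\alpha\in(0,\lambda_1)$ if $d=0$. Then Assumption~\ref{ass} holds.
Proposition~\ref{prop:one} gives the right inequality in \eqref{eq:prod}.
Applying $e^y-1$ to the same proposition gives \eqref{eq:upgal}.
\end{proof}

\begin{remark}
The case $i=1$ of \eqref{eq:nu} says that $\I+\theta\Gamma\le\Xi/\lambda_1$.
For $d=0$ this gives $\eta_i^2\le1-\lambda_1/\mu_i$, so we recover the lower
estimate of \cite[Theorem 3.4]{Gru05} when $\lambda_1=\lambda_m$. In general,
\eqref{eq:lowmaj} and \eqref{eq:upgal} show that
$$
\theta\sum_i\eta_i^2\le\sum_i\frac{\mu_i-\lambda_i}{\mu_i}\le
\frac1{\gamma_+(1-\eta_m^2)}\sum_i\eta_i^2 .
$$
The constants involve neither $m$ nor $\mu_m/\mu_1$.
\end{remark}

\section{A stiff model problem}\label{sec:stiff}

We return to the Schr\"odinger operator $\mH_\kappa$ of
\cite[Section 4]{Gru05}, which is defined by
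$$
h_\kappa(u,v)=\int_0^\infty u'v'\,dx+\kappa^2\int_1^\infty uv\,dx,\qquad
u,v\in H_0^1(0,\infty).
$$
We treat $m$ consecutive eigenvalues at once. Let
$\hat u_j=\sqrt2\sin(j\pi x)$ on $[0,1]$, extended by zero, for
$j=1,\dots,d+m$. These functions are the Ritz vectors of their span, and
$\hat\mu_j=j^2\pi^2$. Integration by parts gives
$$
h_\kappa(\hat u_j,v)-\hat\mu_j(\hat u_j,v)=(-1)^j\sqrt2\,j\pi\,v(1).
$$
The functional $v\mapsto v(1)$ has squared norm $1/(1+\kappa)$ in the dual of
the energy space. Hence $\Gamma_{ij}=2(-1)^{i+j}/(1+\kappa)$. This matrix has
rank one, and
$$
\tau_1=\dots=\tau_{m-1}=0,\qquad\tau_m^2=\frac{2m}{1+\kappa},\qquad
\tau_0^2=\frac{2d}{1+\kappa}.
$$

Let $\kappa\ge(d+m+\frac12)\pi$. Decoupling the problem at $x=1$ by Neumann
conditions shows that $\lambda_{j+1}(\mH_\kappa)\ge(j+\frac12)^2\pi^2$ for
$j\le d+m$. With $c_j=(4j+1)/(2j+1)^2$ we can thus take $\gamma_+=c_{d+m}$,
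and $g\ge c_d$ if $d>0$. Now \eqref{eq:prod} gives
\begin{equation}\label{eq:stiff}
1+\frac{2m}{1+\kappa+2d/c_d}\le
\prod_{j=d+1}^{d+m}\frac{j^2\pi^2}{\lambda_j(\mH_\kappa)}\le
1+\frac{2m}{c_{d+m}(1+\kappa)} .
\end{equation}

The eigenvalue $\lambda=\lambda_j(\mH_\kappa)$ solves
$\sqrt\lambda+\arcsin(\sqrt\lambda/\kappa)=j\pi$. For fixed $d$ and $m$, each
relative error is therefore $2/\kappa+O(\kappa^{-2})$ as $\kappa\to\infty$. So
the lower estimate in \eqref{eq:stiff} is exact to first order in $1/\kappa$,
and so is the trace estimate in \eqref{eq:lowmaj}. For $d=0$ the bound of
\cite[Proposition 3.7]{Gru05} is $1/(m(1+\kappa))$, which is asymptotically
smaller by the factor $2m^2$.

The example also explains the use of the numbers $\ell_k$. Each individual
error is asymptotic to $\eta_m^2/m$. Thus the lower estimate of
\cite[Theorem 3.4]{Gru05} in the operator norm does not extend verbatim to
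distinct eigenvalues. On the other hand, $\ell_1\sim2m/\kappa$ matches
$\eta_m^2$.

\section{Finite element approximations}\label{sec:fem}

Our bounds are monotone in the $\tau_i$. It is therefore enough to enclose
$\Gamma$ between two computable matrices, and the standard techniques for
boundary value problems do this. Let $h(u,v)=\int_\Omega\nabla u\cdot\nabla v$
on $H_0^1(\Omega)$, where $\Omega$ is a bounded polygon, and let
$(\mu_i,u_i)$ be conforming finite element eigenpairs.

For a lower bound, let $\tilde l_i$ be the Galerkin projection of the function
$l_i$ from \eqref{eq:L} onto an auxiliary finite element space, as in the
hierarchical estimators of \cite{GO,BGO}. For an upper bound, follow Prager
and Synge \cite{PS} and choose square integrable vector fields $\mathbf p_i$
with $-\operatorname{div}\mathbf p_i=\mu_iu_i$. Then $\nabla l_i$ is the
$L^2$-orthogonal projection of $(\mathbf p_i-\nabla u_i)/\sqrt{\mu_i}$ onto
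$\nabla H_0^1(\Omega)$. An orthogonal projection decreases Gram matrices, so
$$
\big[h(\tilde l_i,\tilde l_j)\big]_{ij}\le\Gamma\le
\Big[\frac{(\mathbf p_i-\nabla u_i,\mathbf p_j-\nabla u_j)}
{\sqrt{\mu_i\mu_j}}\Big]_{ij}.
$$
The eigenvalues of the left matrix may replace the $\tau_i^2$ in the lower
estimates. Those of the right matrix may replace them in the hypotheses and in
the upper estimates. An upper bound for $\tau_0$ is obtained in the same way.

\section{Conclusion}

Theorem~\ref{thm:main} extends Kato's inequality, in relative form and under
his condition $\tau_m^2<\gamma_-\gamma_+$, to arbitrary clusters and all
unitarily invariant norms. By Proposition~\ref{prop:sharp}, the resulting
estimate \eqref{eq:new} is the exact worst case for a given gap and given
defects. For consecutive Galerkin approximations which are separated from the
neighboring eigenvalues, Theorem~\ref{thm:lower} adds lower estimates that do
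not deteriorate with the spread of the cluster. As with every inequality of
Temple--Kato type, the information on the gaps has to come from another
source.

\end{document}
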